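\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Bh}{\widehat{\mathcal{B}}}
\newcommand{\up}{C^{\uparrow}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\cl}{cl}

\newtheorem{assum}{Assumptions}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Discovering all identifiable causal relations in time series\\
with contemporaneous feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional independence (CI) based method PCMCI$^+$ [Runge, 2020] is sound
and complete for stationary time series whose contemporaneous links form no
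cycles. This paper obtains both guarantees without acyclicity. The skeleton
phases of PCMCI$^+$ can be kept, but its orientation rules can reverse true
links. Their replacement rests on a structure theorem: the Markov equivalence
class of a cyclic time series graph is a Cartesian product of finite sets, one
for each block of a canonical partition of a time slice. The resulting method,
PCMCI$^\circ$, decides for every link and every ancestral relation, at any lag,
whether it holds in all, some, or none of the equivalent graphs. It also counts
these graphs. For $N$ series and feedback loops of at most $k$ variables it
needs $\sum_{j\le k}\binom Nj$ additional CI tests, up to a fixed polynomial
factor, and this is optimal. Each question is then answered in time $f(w)$ times
a fixed polynomial, where $w$ is the largest size of a loop together with its
parents. No bound on the degree is needed. All results concern the oracle case.
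\end{abstract}

\section{INTRODUCTION}

Systems with feedback can be learned from observations under several kinds of
assumptions. Some methods exploit non-Gaussian noise \cite{Lacerda}, while others
use only conditional independence (CI). The central method of the second kind is
Richardson's CCD algorithm for finite directed graphs under d-separation
\cite{Richardson}. Its output determines the Markov equivalence class. As
Richardson points out, however, it is not complete, since it can miss causal
relations that hold throughout the class. The equivalence criterion of
\cite{CM23} and the search over ordered partitions of \cite{SR} also aim at the
class and not at all its invariant features, and the recent theory of separable
graphs \cite{MS} leaves out essentially cyclic graphs. Logic-based solvers
\cite{Hyttinen} find the invariant features of a finite graph, but have no
polynomial time bound. Complete orientation rules are available for the weaker
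$\sigma$-separation criterion \cite{MC20}. For d-separation we know of no
published complete procedure that runs in polynomial time, even when loops and
degrees are bounded.

In time series, feedback that is faster than the sampling interval appears as a
cycle among contemporaneous variables. PCMCI$^+$ \cite{Runge} discovers lagged
and contemporaneous links, but its soundness and completeness theorems
\cite[Thms.~1, 2]{Runge} exclude such cycles. Methods for finite graphs do not
carry over directly. The time series graph is infinite, a finite window is
confounded by its own past, and stationarity ties all time slices together.

Here we remove acyclicity from both theorems. Soundness needs only an adaptation
of an argument of Richardson. The main contribution is completeness, which rests
on two ideas. First, feedback loops are not identifiable, but they can be merged
into \emph{blocks} that are, and the equivalence class factorizes over the
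blocks. Second, the blocks can be learned by growing separating sets in steps of
minimum size. With maximum lag zero the results apply to ordinary directed
graphs, where they give a fixed-parameter algorithm for the invariant features
that CCD misses.

Section~\ref{sec:problem} sets up the problem and shows how PCMCI$^+$ fails.
Section~\ref{sec:method} gives the method and the theorems, and
Sect.~\ref{sec:examples} works through examples. All proofs are in the
Supplementary Material (SM).

\section{TIME SERIES CAUSAL DISCOVERY WITH FEEDBACK}\label{sec:problem}

\subsection{PRELIMINARIES}

Let $\X_t=(X^1_t,\dots,X^N_t)$ solve structural equations in which each variable
is a function of its parents and its own independent noise. We call $\X_t$ a
\emph{slice} and write $\X^-_t$ for the union of all earlier slices. A \emph{time
series graph} $\G$ has vertices $X^j_t$, $t\in\mathbb Z$, and links
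$X^i_{t-h}\to X^j_t$ between distinct vertices, with
$0\le h\le\tau:=\tau_{\max}$. The links are invariant under time shifts.
Contemporaneous links may form cycles, including cycles of length two.

The \emph{family} of a vertex is $\fa(v)=\{v\}\cup\pa(v)$. For a set $U$, let
$\pa(U)$ be the set of its parents outside $U$. The ancestors $\An(U)$ and
descendants $\De(U)$ include $U$, and $U$ is \emph{ancestral} if $\An(U)=U$. The
undirected graph $M(U)$ joins two distinct vertices if both lie in $\fa(c)$ for
some $c\in U$. For ancestral $U$ this is the moral graph of $U$.

A \emph{loop} is a strongly connected component, possibly a single vertex. Each
loop lies in one slice. The \emph{width} of $\G$ is
\[
w=\max\{|C\cup\pa(C)|: C\text{ a loop}\}.
\]
For an acyclic graph, $w-1$ is the maximum in-degree.

We write $a\bowtie b\mid S$ for d-separation by a finite set $S$. The Markov
equivalence class $[\G]$ consists of all time series graphs with lags at most
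$\tau$ that have the same d-separations as $\G$. Following \cite{Richardson}, $a$
and $b$ are \emph{adjacent} if $ab\in M(\An(\{a,b\}))$. These are exactly the
pairs that no set d-separates, and they form the \emph{skeleton} $\G^*$. If $\G$
is acyclic, this is the usual skeleton. In general it also joins two vertices
that have a common child in the loop of one of them.

\subsection{THE PCMCI$^+$ ALGORITHM}\label{sec:pcmci}

We use the following properties of the two skeleton phases
\cite[Algs.~1, 2]{Runge}. For $b\in\X_t$, the first phase starts with all
vertices at lags $1,\dots,\tau$. It discards one of them only after finding it
independent of $b$ given some of the others. The survivors form $\Bh(b)$. The
second phase starts with the surviving lagged pairs and all contemporaneous
pairs. For $p=0,1,\dots$ it visits each remaining pair $(a,b)$ with $b\in\X_t$,
in both orders if $a\in\X_t$. For each set $S$ of $p$ current contemporaneous
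neighbors of $b$ other than $a$, it tests
\begin{equation}\label{eq:mci}
a\ci b\mid S,\ \Bh(b)\setminus\{a\},\ \Bh(a),
\end{equation}
and it deletes the pair if independence holds. For a pair deleted in either phase
we \emph{record} the whole conditioning set of the deleting test. PCMCI$^+$ then
orients the skeleton with the rules of the PC algorithm.

\subsection{FEEDBACK}\label{sec:feedback}

The orientation rules are unsound under feedback. Take a contemporaneous cycle
$x\to y\to z\to x$ and a link $a\to x$ from a lagged noise series. All pairs among
these four vertices are adjacent except $a,y$, and every separating set of $a,y$
contains $z$. Rule R1 of PCMCI$^+$ therefore orients $z\to y$, the reverse of the
true link.

The tests of PCMCI$^+$ are also insufficient. Let $a,b$ be lagged values of two
noise series and consider
\begin{equation}\label{eq:two}
a\to x\rightleftarrows y\leftarrow b,\qquad x,y\in\X_t,
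\end{equation}
a lagged version of the basic example in \cite{Richardson}. Adding $a\to y$ and
$b\to x$ preserves the skeleton but destroys the separation
$a\bowtie b\mid\{x,y\}$. To see the difference one must test two past variables
given the present, which PCMCI$^+$ never does.

\section{PCMCI$^\circ$}\label{sec:method}

\subsection{ALGORITHM}

PCMCI$^\circ$ runs the skeleton phases of PCMCI$^+$, then a block phase, and then
an orientation phase. We first define what the block phase learns.

Call a loop $C$ \emph{passive} if $\pa(C)$ meets the slice of $C$ and is complete
in $M(\An(\pa(C)))$. Conditioning on such a loop creates no new connection among
its parents. Every other loop is a \emph{root}. By Lemma~\ref{lem:blocks} below, a
passive loop $C$ has a unique loop $\up$ in its slice with
$\An(\up)=\An(\pa(C))$. Iterating $C\mapsto\up$ leads to a root.

\begin{defn}[Blocks and profiles]
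A \emph{block} $K$ is the union of a root and all passive loops that lead to it.
Its \emph{profile} is $(K,P,F,H)$, where $P=\pa(K)$, $F$ is the restriction of
$M(\An(P))$ to $P$, and $H$ is the restriction of $M(\An(K))$ to $K\cup P$. The
\emph{closure} $\cl(W)$ is the union of the blocks that meet $\An(W)$.
\end{defn}

The merging of loops is modeled on the largest chain graph of Frydenberg
\cite{Frydenberg} and on the merging of chain components \cite{Studeny}. The
finite graph $F$ will turn out to hold everything about the infinite past that
matters for the links into $K$.

The block phase is Alg.~\ref{alg:block}. It takes an upper bound $k$ on the number
of vertices in a loop of the true graph. The choice $k=N$ is always valid. Let
$\Omega$ be the union of the slices $t-2\tau,\dots,t$. A \emph{move} is a nonempty
set of at most $k$ vertices from one slice of $\Omega$. For a fixed pair $a,b$, a
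set $W\subseteq\Omega$ containing both is \emph{good} if
$a\ci b\mid W\setminus\{a,b\}$. The algorithm shrinks a good set and then grows it
again. Along the way it marks $u\Rightarrow v$ if $v$ destroys an independence
that holds in the presence of $u$. This is a known certificate that $v$ is not an
ancestor of $u$ \cite{Richardson,CH11}, and CCD also searches for separating sets
that contain a given vertex. What is new is that one chain of good sets per pair
provides all the certificates needed.

\begin{algorithm}[t]
\caption{(PCMCI$^\circ$ block phase)}\label{alg:block}
\begin{algorithmic}[1]
\Require Skeleton, recorded sets (extended by time shifts), loop bound $k$, CI test
\ForAll{non-adjacent pairs $a,b$ in the slices $t-\tau,\dots,t$}
  \State $W\gets\{a,b\}\cup(\text{recorded set of }a,b)$
  \While{$W\setminus C$ is good for some move $C\subseteq W\setminus\{a,b\}$}
    \State $W\gets W\setminus C$
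  \EndWhile
  \Loop
    \ForAll{ordered adjacent pairs $u,v\in\X_t$}
      \State Mark $u\Rightarrow v$ if $W\cup\{u\}$ is good and $W\cup\{u,v\}$ is not
    \EndFor
    \State Find a move $C$ of minimum size with $C\cap W=\emptyset$ and $W\cup C$ good
    \State If there is none, leave the loop; otherwise $W\gets W\cup C$
  \EndLoop
  \State $Z(a,b)\gets\Omega\setminus W$
\EndFor
\ForAll{components $K$ of the adjacencies in $\X_t$ that are marked in neither direction}
  \State $P\gets$ all $u$ adjacent to some $v\in K$ such that $u\in\X^-_t$ or $u\Rightarrow v$
  \State $F\gets$ pairs $a,b$ in $P$ that are adjacent or have $Z(a,b)\cap P\ne\emptyset$
  \State $H\gets$ adjacent pairs in $K\cup P$, and other pairs $a,b$ in $P$ with $Z(a,b)\cap K\ne\emptyset$
\EndFor
\State \Return all $(K,P,F,H)$
\end{algorithmic}
\end{algorithm}

The orientation phase uses no further tests. It works with the following objects.

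\begin{defn}[Realizations]
A \emph{realization} of $(K,P,F,H)$ is a set of links from $K\cup P$ into $K$ with
the following properties, where primes refer to these links.
\begin{itemize}
\item[(C1)] $M'(K)\cup F=H$.
\item[(C2)] Exactly one loop of the realization in $K$, its \emph{source}, has no
parent in $K$ outside itself.
\item[(C3)] For every other loop $C\subseteq K$, any two vertices of $\pa'(C)$ are
joined in $F$ or lie in a common family $\fa'(c)$, where $c\in K\setminus C$ is an
ancestor of $C$.
\end{itemize}
\end{defn}

To decide on a link $u\to v$, the orientation phase counts the realizations of the
block of $v$ with and without that link. To decide whether $u$ is an ancestor of
$v$, it takes the block $L$ of $u$ and the set of exits
\begin{equation}\label{eq:exit}
E(L,v)=L\cap\Big(\{v\}\cup\bigcup_{\text{blocks }K\subseteq\cl(v)}\pa(K)\Big),
\end{equation}
and counts the realizations of $L$ with and without a directed path from $u$ to
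$E(L,v)$. Paths of length zero are allowed. The counts are obtained by dynamic
programming on a tree decomposition of $H$.

\subsection{THEORETICAL RESULTS}

\begin{assum}[Oracle case]\label{ass}
The process is stationary and causally sufficient, with a time series graph $\G$
that may be cyclic. The Causal Markov and Adjacency Faithfulness Conditions hold
(Sect.~\ref{sec:defs}), and all CI tests are correct.
\end{assum}

The Markov Condition refers to d-separation, the appropriate criterion for
nonlinear acyclic models and for linear feedback \cite{Spirtes,FM}. General
nonlinear feedback is treated in Corollary~\ref{cor:sigma}.

\begin{thm}[Soundness without acyclicity]\label{thm:sound}
Under Assumptions~\ref{ass} the skeleton phases of PCMCI$^+$ return $\G^*$. This
remains true if the second phase stops after $p=w-1$.
\end{thm}

For acyclic $\G$ this is Theorem~1 of \cite{Runge}. Completeness requires standard
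Faithfulness. Indeed, a distribution that is Markov and faithful to \eqref{eq:two}
also satisfies Assumptions~\ref{ass} for the inequivalent graph with two more
links, so Assumptions~\ref{ass} alone do not determine the class. We begin with
two lemmas on blocks.

\begin{lem}\label{lem:blocks}
The following hold in every time series graph.
\begin{itemize}
\item[(a)] For a passive loop $C$, the loop $\up$ exists, is unique, and meets
$\pa(C)$. Moreover, $\pa(C)\subseteq\up\cup\pa(\up)$.
\item[(b)] Let $K$ be a block with root $R$ and $P=\pa(K)$. Then $P=\pa(R)$,
$K\cap\An(P)=\emptyset$, and $R\cup P\subseteq\An(v)$ for all $v\in K$. Closures
are ancestral.
\item[(c)] Let $W$ be finite, $a,b\in W$, and $\An(W)\subseteq U\subseteq\cl(W)$.
Then $a\bowtie b\mid W\setminus\{a,b\}$ if and only if $W\setminus\{a,b\}$
separates $a$ from $b$ in $M(U)$.
\end{itemize}
\end{lem}

Put $n=|\Omega|=N(2\tau+1)$ and $B_k=\sum_{j=1}^k\binom Nj$.

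\begin{lem}\label{lem:alg}
Under Assumptions~\ref{ass} and standard Faithfulness, if all loops of $\G$ have
at most $k$ vertices, then Alg.~\ref{alg:block} returns the profiles of the blocks
in $\X_t$. It uses $O(n^4B_k)$ CI tests.
\end{lem}

The next theorem is the counterpart of the factorization of an acyclic equivalence
class over the chain components of its essential graph \cite{AMP}.

\begin{thm}[Product structure]\label{thm:product}
A time series graph $\G'$ belongs to $[\G]$ if and only if, for each block
$K\subseteq\X_t$ of $\G$, the links of $\G'$ into $K$ form a realization of the
profile of $K$. Thus $[\G]$ is the Cartesian product of the sets of realizations
of these blocks.
\end{thm}

This leads to the main result.

\begin{thm}[PCMCI$^\circ$ is complete]\label{thm:complete}
Suppose that Assumptions~\ref{ass} and standard Faithfulness hold, and that all
loops of $\G$ have at most $k$ vertices. After the skeleton phases and
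$O(n^4B_k)$ further CI tests, PCMCI$^\circ$ does the following.
\begin{itemize}
\item[(a)] For any $u=X^i_{t-h}$ and $v=X^j_t$ with $h\ge0$, it decides whether
``$u\to v$'' holds in all, some, or none of the graphs in $[\G]$. It does the same
for ``$u$ is an ancestor of $v$''.
\item[(b)] It computes $|[\G]|$ and constructs a member of $[\G]$.
\end{itemize}
Each task takes time $f(w)(n+h)^{O(1)}$, with $h=0$ in (b). Here $f$ is computable
and the exponent is an absolute constant. The same holds if $[\G]$ is restricted
by correct background knowledge consisting of required links, forbidden links, or
acyclicity.
\end{thm}

Only the true graph enters $k$ and $w$. Other members of $[\G]$ may have much
larger loops, and they are all taken into account. If $w$ is bounded by a known
constant, Theorems~\ref{thm:sound} and \ref{thm:complete} make the whole method
polynomial in $N$ and $\tau$, whatever the out-degrees and the number of loops.
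Part (a) includes every invariant tail and arrowhead of the partial ancestral
graph of \cite{Richardson}. With acyclicity as background knowledge it gives the
CPDAG, which is the conclusion of \cite[Thm.~2]{Runge} under standard
Faithfulness.

\begin{cor}[Nonlinear feedback]\label{cor:sigma}
Suppose that the Markov and Faithfulness Conditions hold for $\sigma$-separation
\cite{FM} in place of d-separation. Then the ancestral questions of
Theorem~\ref{thm:complete} can be decided for the $\sigma$-equivalence class, with
the same bounds on tests and time.
\end{cor}

Runge observed that autocorrelation helps to orient contemporaneous links. Under
d-separation it can also resolve cycles, because a self-lag acts like an
instrument in a system of simultaneous equations.

\begin{cor}[Autocorrelation]\label{cor:auto}
In the setting of Theorem~\ref{thm:complete}, suppose it is known that $X^j_t$ is
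a child of $X^j_{t-1}$ and is its only child in $\X_t$. Let $H$ belong to the
block of $X^j_t$. Then the contemporaneous parents of $X^j_t$ are exactly the
$H$-neighbors of $X^j_{t-1}$ in $\X_t\setminus\{X^j_t\}$. If this knowledge is
available for all $j$, Alg.~\ref{alg:block} alone identifies the entire
contemporaneous graph.
\end{cor}

Finally, we ask whether the costs can be lowered. In PCMCI$^+$ the exponential
cost depends on $N$ but not on $\tau$. By Theorem~\ref{thm:complete} this is still
true of the number of tests. It is no longer true of the computation, unless
$\mathrm P=\mathrm{NP}$.

\begin{thm}[Limits]\label{thm:limits}
\hfill
\begin{itemize}
\item[(a)] Consider a deterministic procedure that receives the skeleton and the
recorded sets, tests pairs of variables given sets, and determines $[\G]$ for all
graphs with loops of at most $k$ vertices. On some acyclic graph it makes at least
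$B_k/4-N$ tests.
\item[(b)] Given $\G$, with $\tau$ in unary, it is NP-complete to decide whether a
given vertex of $\X_t$ is an ancestor of another in some member of $[\G]$. This
holds for $N=7$ and graphs $\G$ whose loops have at most four vertices.
\end{itemize}
\end{thm}

So the factor $B_k$ is necessary, and $f(w)$ cannot be replaced by a function of
$k$ or of $N$ unless $\mathrm P=\mathrm{NP}$. In particular, the width has to
count lagged parents.

\section{WORKED EXAMPLES}\label{sec:examples}

In \eqref{eq:two} the block $K=\{x,y\}$ has $P=\{a,b\}$ and $F=\emptyset$, and $H$
lacks only the edge $ab$. The source of a realization has both $a$ and $b$ as
parents (Sect.~\ref{sec:proofproduct}), and they cannot share a child. So the
source is $x\rightleftarrows y$, and there are two realizations, which differ by
exchanging the children of $a$ and $b$. The feedback is identified.

Now let $a$ and $b$ have the same lag, and add a contemporaneous link between
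their series. Then $F=\{ab\}$ and $H$ is complete. There are nine realizations
with $x\rightleftarrows y$, since each of $a,b$ may have any nonempty set of
children, and there are two acyclic ones. The two driving series form a second
block with three realizations. Hence $|[\G]|=11\cdot3=33$, and a link in the past
has made the feedback in the present unidentifiable.

Last, take a contemporaneous cycle $v_1\to v_2\to v_3\to v_4\to v_1$ with one more
link $v_1\to z$. This is one block without parents. By
Lemma~\ref{lem:blocks}(c), conditioning never creates dependence, so no collider
can be detected. However, $H$ has five vertices, five edges and no triangle. By
(C1) the five families cover one edge each. Hence $v_1\to z$ holds throughout the
class, and only the direction of the cycle is left open.

\section{CONCLUSIONS}

Sound and complete CI-based discovery from time series does not require acyclic
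contemporaneous links. The infinite problem reduces to one finite problem per
block. The loop size governs the number of tests after the skeleton phases, and
the width governs the computation. These are oracle results, and no numerical
experiments were run. Algorithm~\ref{alg:block} uses large conditioning sets, so
the finite-sample advantages of PCMCI$^+$ need not carry over. The function $f$
comes from a general theorem on treewidth and has not been optimized. Smaller
conditioning sets and a dedicated dynamic program are the natural next steps.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelem}{S\arabic{lem}}\setcounter{lem}{0}
\renewcommand{\thedefn}{S\arabic{defn}}\setcounter{defn}{0}

\section{Definitions and cited results}\label{sec:defs}

A path d-connects its ends given $S$ if its non-colliders lie outside $S$ and its
colliders lie in $\An(S)$. We write $a\bowtie b\mid S$ if there is no such path.

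\begin{defn}[Markov and Faithfulness Conditions]
The Causal Markov Condition says that $a\bowtie b\mid S$ implies $a\ci b\mid S$.
Standard Faithfulness is the converse. Adjacency Faithfulness says that adjacent
$a,b$ are dependent given every finite set of other vertices, none of which is
later than both $a$ and $b$.
\end{defn}

For acyclic $\G$, the proof of Theorem~\ref{thm:sound} uses only that a variable is
independent of its non-descendants given its parents, which is the form of the
Markov Condition in \cite{Runge}.

\paragraph{Moralization \cite{Spirtes,FM}.}
In a finite directed graph, cyclic or not, $a\bowtie b\mid S$ holds if and only if
$S$ separates $a$ from $b$ in $M(\An(\{a,b\}\cup S))$. This extends to time series
graphs, because a connection of either kind is witnessed in a finite subgraph and
persists in every supergraph.

\paragraph{Counting at bounded treewidth \cite{Courcelle,ALS,Bodlaender}.}
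Fix a monadic second-order (MSO) formula with one free set variable over a finite
relational signature. For a structure of size $m$ and treewidth at most $w$, the
number of sets satisfying the formula can be computed in time $g(w)m^{O(1)}$, with
$g$ computable. Neither $w$ nor a tree decomposition has to be supplied.

\section{Proofs}

We start with three elementary facts.

\begin{lem}\label{lem:basic}
\hfill
\begin{itemize}
\item[(i)] Let $U$ be ancestral, $a,b\in U$, and $ab\notin M(U)$. Every finite
$T\subseteq U\setminus\{a,b\}$ that contains the $M(U)$-neighbors of $b$
d-separates $a$ and $b$.
\item[(ii)] Two vertices are adjacent if and only if both lie in $\fa(c)$ for some
$c$ in the loop of one of them.
\item[(iii)] Let $W,W'$ be finite sets containing $a,b$, with
$W\cap\An(W')\subseteq W'\subseteq\An(W)$. If $a\bowtie b\mid W\setminus\{a,b\}$,
then $a\bowtie b\mid W'\setminus\{a,b\}$.
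\end{itemize}
\end{lem}
\begin{proof}
(i) We have $M(\An(\{a,b\}\cup T))\subseteq M(U)$, and removing $T$ isolates $b$
in $M(U)$.

(ii) If $b\in\fa(c)$, then $c\in\An(b)$ holds exactly when $c$ is in the loop of
$b$. The same is true for $a$.

(iii) A path from $a$ to $b$ in $M(\An(W'))$ is also a path in $M(\An(W))$, and its
vertices lie in $\An(W')$. If its interior avoids $W'$, it therefore avoids $W$.
\end{proof}

Every vertex lies in finitely many families, so by (i) every non-adjacent pair has
a finite separating set. By moralization an adjacent pair has none.

\subsection{Proof of Theorem~\ref{thm:sound}}

The argument adapts \cite[Lemma~3]{Richardson} to the tests \eqref{eq:mci}. By
Adjacency Faithfulness no adjacent pair is ever deleted. Adjacent vertices share a
family and so are at most $\tau$ slices apart. Hence $\Bh(b)$ contains every
earlier vertex adjacent to $b$.

Let $a,b$ be a non-adjacent pair that enters the second phase. Name the vertices so
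that $b\in\X_t$, $a$ is not later than $b$, and $b\in\An(a)$ only if both are in
the same loop. The set $U=\An(\{a,b\})\cup\X^-_t$ is ancestral. Suppose that
$b\in\fa(c)$ with $c\in U$. Then $c\in\X_t$, so $c\in\An(\{a,b\})$. If
$c\in\An(a)$, then $b\in\An(a)$ and the two share a loop. So $c\in\An(b)$ in
either case, and $c$ lies in the loop $C$ of $b$.

It follows that every $M(U)$-neighbor of $b$ lies in $C\cup\pa(C)$ and is adjacent
to $b$. In particular $a$ is not such a neighbor. The lagged neighbors lie in
$\Bh(b)$. The contemporaneous ones form a set $S$ of at most $w-1$ vertices, which
remain neighbors of $b$ throughout the algorithm. Unless the pair is deleted
earlier, \eqref{eq:mci} is tested with this $S$. The conditioning set is contained
in $U\setminus\{a,b\}$, so Lemma~\ref{lem:basic}(i) and the Markov Condition give
independence, and the pair is deleted. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}

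(a) Choose $x\in\pa(C)$ in the slice of $C$ that is maximal in the ancestor
preorder on $\pa(C)$. That is, $z\in\pa(C)$ and $x\in\An(z)$ imply $z\in\An(x)$.
Let $\up$ be the loop of $x$. For any other $y\in\pa(C)$, passivity gives
$x,y\in\fa(c)$ with $c\in\An(z)$ for some $z\in\pa(C)$. Then
$x\in\An(c)\subseteq\An(z)$, so $z\in\An(x)$ and $c\in\up$. Thus
$y\in\up\cup\pa(\up)$. This also shows $\An(\pa(C))=\An(\up)$. Uniqueness holds
because a loop is determined by its set of ancestors.

(b) Every vertex of $K$ is a descendant of $R$. No vertex of $\pa(R)$ is a
descendant of $R$, since it would then belong to $R$. Hence
$K\cap\An(\pa(R))=\emptyset$. Induction along $C\mapsto\up$, using (a), gives
$\pa(C)\subseteq K\cup\pa(R)$ for every loop $C\subseteq K$. Therefore
$P=\pa(R)$, and the claims about $K$ follow. An ancestral set that meets $K$
contains $P$, so closures are ancestral.

(c) We show that a path from $a$ to $b$ in $M(\cl(W))$ can be shortened to a path in
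$M(\An(W))$ on a subset of its vertices. The claim then follows from moralization
and from $M(\An(W))\subseteq M(U)\subseteq M(\cl(W))$.

The path uses families from finitely many blocks, whose roots lie in $\An(W)$ by
(b). Add the missing loops of these blocks to $\An(W)$ one at a time, each $C$
after $\up$. By (a) all intermediate sets are ancestral. Consider one step, from
$U_0$ to $U_0\cup C$. The set $\pa(C)$ is already complete in $M(U_0)$. So all new
edges meet $C$, and all edges meeting $C$ lie within $C\cup\pa(C)$. A path with
ends in $U_0$ that visits $C$ thus enters and leaves it through $\pa(C)$. Joining
its first and last vertices in $\pa(C)$ directly gives a path in $M(U_0)$. Undoing
the steps in reverse order proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}

The tests report d-separation, and the skeleton is correct by
Theorem~\ref{thm:sound}. Fix a non-adjacent pair $a,b$ in the slices
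$t-\tau,\dots,t$. Its recorded set lies in $\Omega$ by Sect.~\ref{sec:pcmci}. So
$W$ is good at the start, and it stays good.

\paragraph{Step 1: After shrinking, $W\subseteq\An(\{a,b\})$.}
Otherwise choose a vertex of $W\setminus\An(\{a,b\})$ that is maximal in the
ancestor preorder, and let $C$ be its loop. No vertex of $W\setminus C$ is a
descendant of $C$. By Lemma~\ref{lem:basic}(iii), $W\setminus C$ is good. Since
$W\cap C$ is a move that avoids $a$ and $b$, shrinking would have continued.

\paragraph{Step 2: $Z(a,b)=\{y\in\Omega: ab\in M(\An(y))\}$.}
Call the right-hand side $Z$. It is closed under taking descendants within
$\Omega$, and good sets avoid it. Let $W$ be the final set. By
Lemma~\ref{lem:basic}(iii), adding an ancestor keeps a set good, so
$W=\An(W)\cap\Omega$. Hence $\Omega\setminus(W\cup Z)$ is a union of loops.

Suppose that it is nonempty, and take a loop $C$ in it that is minimal in the
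ancestor order. Then $U=\An(W\cup C)$ satisfies $U\cap\Omega=W\cup C$. Also
$ab\notin M(U)$, because $W\cup C$ avoids $Z$. The $M(U)$-neighbors of $b$ are not
later than $t$ and are at most $\tau$ slices earlier than $b$, so they lie in
$\Omega$. By Lemma~\ref{lem:basic}(i), $W\cup C$ is good. As $C$ is a move, this
contradicts termination.

\paragraph{Step 3: For adjacent $u,v\in\X_t$, the mark $u\Rightarrow v$ is set
exactly when $u\in\pa(K)$, where $K$ is the block of $v$.}
Suppose that $u\notin\pa(K)$. By Lemma~\ref{lem:basic}(ii), either $u\in K$ or $v$
is a parent of the block of $u$. In both cases $v\in\cl(u)$. Then $W\cup\{u\}$ and
$W\cup\{u,v\}$ have the same closure. By Lemma~\ref{lem:blocks}(c) the second set
is good whenever the first is, so no mark is set.

Suppose that $u\in P=\pa(K)$, and let $R$ be the root of $K$. It has the
contemporaneous parent $u$ but is not passive. So there are $a,b\in P$ with
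$ab\notin M(\An(P))$. They are non-adjacent and lie in the slices
$t-\tau,\dots,t$. Consider the run for this pair. The set $\De(R)$ is disjoint from
$\An(P)$, so by Step~1 the growth starts from a set that avoids $\De(R)$. Let $W$
be the last set in the growth that avoids $\De(R)$.

We claim that $W\cup\{u\}$ is good. If $W$ is the final set, then $u\in W$ by
Step~2, since $ab\notin M(\An(u))$. Otherwise the next move $C$ meets $\De(R)$, and
so $u\in\An(W\cup C)$. Put
\[
C'=C\cap\An(W\cup\{u\}).
\]
This is a proper subset of $C$, because $\An(W\cup\{u\})$ avoids $\De(R)$.
Lemma~\ref{lem:basic}(iii), applied to the good set $W\cup C$, shows that both
$W\cup C'$ and $W\cup C'\cup\{u\}$ are good. Since $C$ has minimum size,
$C'=\emptyset$. This proves the claim.

It remains to show that $W\cup\{u,v\}$ is not good. By Lemma~\ref{lem:blocks}(b)
there are directed paths from $a$ to $v$ and from $b$ to $v$ whose vertices after
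the first lie in $K$. Let $m$ be the first vertex of the former that lies on the
latter. Then $a\to\dots\to m\leftarrow\dots\leftarrow b$ is a path. Its only
collider is an ancestor of $v$. Its non-colliders lie in $K\setminus\{v\}$, which
is disjoint from $W\cup\{u,v\}$. The path is d-connecting, and $u\Rightarrow v$ is
marked.

\paragraph{Step 4: The profiles are correct.}
A block is connected by its links. By Lemma~\ref{lem:basic}(ii), if two adjacent
vertices lie in different blocks, one is a parent of the block of the other. So
Step~3 shows that the components found are the blocks and that $P=\pa(K)$.

Adjacent pairs in $P$ belong to $F$, and adjacent pairs in $K\cup P$ belong to $H$.
Conversely, let $ab\in H$ with $a\in K$. Then $ab\in M(\cl(a))$, so by
Lemma~\ref{lem:blocks}(c) no set separates $a$ and $b$, and they are adjacent.
Non-adjacent pairs in $P$ are assigned correctly by Step~2, because
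$M(\An(Y))=\bigcup_{y\in Y}M(\An(y))$ for every set $Y$.

\paragraph{Step 5: Number of tests.}
There are at most $n^2$ pairs, each with $O(n)$ shrinking and growing steps. One
step makes at most $(2\tau+1)B_k+2N^2=O(nB_k)$ tests. \qed

\subsection{Proof of Theorem~\ref{thm:product}}\label{sec:proofproduct}

By Lemma~\ref{lem:blocks}(b), $\An(K)$ is the disjoint union of $K$ and $\An(P)$.
No edge of $M(\An(P))$ meets $K$. Hence $H=M(K)\cup F$.

\paragraph{Necessity.}
In any graph, the links into a block realize the profile of that block. Indeed,
(C1) was just shown, the root is the only source, and (C3) restates passivity. Now
let $\G'\in[\G]$. Run the skeleton phases and Alg.~\ref{alg:block} with $k=N$,
fixed tie-breaking, and d-separation as the oracle. The runs for $\G$ and $\G'$
coincide. The proofs of Theorem~\ref{thm:sound} and Lemma~\ref{lem:alg} use only
the answers of the oracle, so the two graphs have the same profiles.

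\paragraph{Sufficiency.}
Let $\G'$ consist of realizations, extended to all slices by stationarity. Primes
refer to $\G'$. Unless stated otherwise, blocks and closures refer to $\G$. Call a
set \emph{closed} if it is a $\G$-ancestral union of blocks. Write $L<K$ if
$L\subseteq\cl(P_K)$, where subscripts indicate the block of a profile. By
Lemma~\ref{lem:blocks}(b) this is a strict partial order. Links of $\G'$ between
blocks go upward in this order. So closed sets are $\G'$-ancestral, and the loops
of $\G'$ are those of the realizations.

\emph{Claim 1: The source of the realization of $K$ has parent set $P_K$.}
A vertex $p\in P_K$ has an $H_K$-edge to $K$. This edge is not in $F_K$, so by (C1)
$p$ is a parent of some $\G'$-loop $C\subseteq K$. Choose $C$ minimal in the
ancestor order. If $C$ is not the source, it has a parent $x\in K\setminus C$.
Since $px\notin F_K$, (C3) makes $p$ a parent of an earlier loop in $K$, a
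contradiction.

By Claim~1 and (C2), a $\G'$-ancestral set that meets $K$ contains the source of
$K$ and all of $P_K$. So the union of the blocks that meet $\An'(W)$ is closed. It
contains $W$, and it is contained in the $\G'$-ancestral set $\cl(W)$. Therefore
\begin{equation}\label{eq:closure}
\cl(W)\text{ is the union of the blocks that meet }\An'(W).\tag{S1}
\end{equation}

\emph{Claim 2: $M'(U)=M(U)$ for every closed $U$.}
For a block $K\subseteq U$ we have $M'(K)\subseteq H_K\subseteq M(U)$. Conversely,
let $ab\in M(U)$. Among the finitely many blocks $K\subseteq U$ with $ab\in M(K)$,
choose a minimal one. Then $ab\notin F_K$, since the edges of $F_K$ come from
families in smaller blocks. By (C1), $ab\in M'(K)$.

\emph{Claim 3: $F_K\subseteq M'(\An'(P_K))$.}
Let $ab\in F_K$ and $U=\An'(P_K)$. By Claim~2 there is $c\in\cl(P_K)$ with
$a,b\in\fa'(c)$. There are finitely many such $c$. Choose one whose block $L$ is
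minimal and, within $L$, whose $\G'$-loop $C$ is minimal in the ancestor order.

Suppose that $c\notin U$. Then $C\cap U=\emptyset$, so $a,b\in\pa'(C)$. By
\eqref{eq:closure}, $L$ meets $U$. Hence $U$ contains the source of $L$, and $C$ is
not that source. By (C3), either $a,b$ share a family in an earlier loop of $L$, or
\[
ab\in F_L\subseteq M(\cl(P_L))=M'(\cl(P_L)).
\]
The first case contradicts the choice of $C$, and the second contradicts the choice
of $L$. Thus $c\in U$, which proves Claim~3.

Now let $C\subseteq K$ be a $\G'$-loop other than the source. It has a parent
$x\in K\setminus C$, and $P_K\subseteq\An'(x)$. By (C3) and Claim~3, $C$ is passive
in $\G'$. The loop $\up$ of $\G'$ meets $\pa'(C)\subseteq K\cup P_K$ and has $x$ as
an ancestor. Since $x\notin\cl(P_K)$, this loop cannot meet $P_K$, so it lies in
$K$. Iterating, all loops in $K$ lead to its source. Hence each block of $\G$ is
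contained in a block of $\G'$. With \eqref{eq:closure} this gives
\[
\An'(W)\subseteq\cl(W)\subseteq\cl'(W)
\]
for every finite $W$. Apply Lemma~\ref{lem:blocks}(c) to both graphs with
$U=\cl(W)$. The statement $a\bowtie b\mid W\setminus\{a,b\}$ is decided by
$M'(\cl(W))$ in $\G'$ and by $M(\cl(W))$ in $\G$. These graphs are equal by
Claim~2, so $\G'\in[\G]$. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

By Lemma~\ref{lem:alg} the profiles are known after $O(n^4B_k)$ tests. By
Theorem~\ref{thm:product} a member of $[\G]$ is a free choice of one realization
for each block of $\X_t$.

\paragraph{Each question concerns one block.}
This is clear for a link. For an ancestral relation, let $\G'\in[\G]$ and let $L$
be the block of $u$. The set $\An'(v)$ meets every block $K\subseteq\cl(v)$ by
\eqref{eq:closure}, and so it contains $\pa(K)$. Hence it contains the set $E(L,v)$
of \eqref{eq:exit}. Conversely, a directed path from $u$ to $v$ in $\G'$ stays in
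$\cl(v)$, and its maximal initial segment in $L$ ends in $E(L,v)$. So
$u\in\An'(v)$ holds exactly when the realization of $L$ has a directed path from
$u$ to $E(L,v)$.

The set $E(L,v)$ does not depend on $\G'$. It is found in time $(n+h)^{O(1)}$ by
starting at the block of $v$ and repeatedly adding the blocks that meet the parent
set of a block already found, down to slice $t-h$.

\paragraph{Each $H$ has treewidth below $w$.}
Use the loops $C\subseteq K$ of the true graph as tree nodes, join each passive $C$
to $\up$, and give $C$ the bag $C\cup\pa(C)$. Every family of a vertex of $K$ lies
in a bag, and $F$ lies in the bag of the root. If a vertex lies in $\pa(C)$ for a
passive $C$, it also lies in the bag of $\up$ by Lemma~\ref{lem:blocks}(a). So the
bags containing a vertex are connected to its own loop or, for a vertex of $P$, to
the root. This is a tree decomposition with bags of at most $w$ vertices. The
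algorithm needs only its existence.

\paragraph{Counting.}
Form a structure whose elements are the vertices of $K\cup P$ and the candidate
links $(x,y)$ with $xy\in H$ and $y\in K$. By (C1) a realization uses only
candidate links. The relations are $H$, $F$, and the head and tail of a link. Unary
predicates mark $K$, $P$, and the link, vertex and exit set in the question.
Attaching one bag $\{x,y,(x,y)\}$ for each candidate link shows that the treewidth
is at most $\max(w-1,2)$.

Let $Y$ be a set of candidate links. Membership in a family of $Y$ is first-order
definable. Reachability is MSO-definable: $y$ is reachable from $x$ if it lies in
every vertex set that contains $x$ and is closed under the links in $Y$. Loops are
the classes of mutual reachability. Thus (C1)--(C3) and both kinds of questions are
expressed by fixed MSO formulas in $Y$. The counting theorem of
Sect.~\ref{sec:defs} gives the number of realizations with and without the feature
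in question, in the stated time. This proves (a). Multiplying the total counts over
the blocks gives $|[\G]|$.

Required and forbidden links are two more unary predicates. A member of the class
is constructed by fixing the candidate links one at a time while keeping the count
positive. This proves (b). Finally, a member is acyclic exactly when all its
realizations are, which is one more MSO condition on each block. \qed

\subsection{Proofs of Corollaries~\ref{cor:sigma} and \ref{cor:auto}}

\begin{proof}[Proof of Corollary~\ref{cor:sigma}]
Call a graph \emph{saturated} if $\fa(v)=C\cup\pa(C)$ for every loop $C$ and every
$v\in C$. Let $\G^s$ be the saturated graph obtained by adding links to $\G$ in
this way. It has the same loops, ancestors and width as $\G$. Let $\G^a$ be
obtained from $\G^s$ by keeping, inside each loop, only the links that increase the
series index. This is an acyclification of $\G$, and $\sigma$-separation in a graph
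equals d-separation in any of its acyclifications \cite{FM,MC20}. As with
moralization, this extends to time series graphs by restriction to finitely many
slices.

In $\G^a$ every vertex of a loop of $\G$, except the first, is passive and leads to
its predecessor. So each loop of $\G$ lies in a block of $\G^a$, and
$\An^a(W)\subseteq\An(W)\subseteq\cl^a(W)$. On $\An(W)$ both $\G^a$ and $\G^s$ have
as moral graph the union of the cliques $C\cup\pa(C)$. By
Lemma~\ref{lem:blocks}(c), $\sigma$-separation in $\G$ is therefore d-separation in
$\G^s$.

Hence the ancestor relations that occur in the $\sigma$-equivalence class of $\G$
are those of the saturated members of $[\G^s]$. Saturation is an MSO condition on
each realization, so the proof of Theorem~\ref{thm:complete} applies to $\G^s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:auto}]
An edge of $H$ between $X^j_{t-1}$ and $u\in\X_t$ comes from a family $\fa(c)$ with
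$c\in\X_t$. Then $c$ is a child of $X^j_{t-1}$, so $c=X^j_t$ and $u\in\fa(X^j_t)$.
Conversely, $\fa(X^j_t)$ is complete in $H$ and contains $X^j_{t-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

\paragraph{Part (a).}
We use an adversary argument; see \cite{Mones} for lower bounds on the number of
tests in the acyclic case. The bound is trivial for $N=1$. Otherwise let
$a=X^1_t$, $b=X^2_t$, and let $Q$ be the rest of the slice. There are no lagged
links, so different slices are disconnected. In $\G_0$ the set $Q$ is a complete
acyclic graph, and $a,b$ are parents of all its vertices.

For $C\subseteq Q$ with $2\le|C|\le k$, define $\G_C$ as follows. All links inside
$C$ are present in both directions. Each of $a,b$ has one child in $C$, and these
two children differ. The set $Q\setminus C$ is a complete acyclic graph, and all
vertices of $C\cup\{a,b\}$ are parents of all its vertices.

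In all these graphs $a,b$ is the only non-adjacent pair in the slice, and all
recorded sets are empty. In $\G_0$, a set $S$ separates $a,b$ exactly when
$S\cap Q=\emptyset$. In $\G_C$ it does so exactly when
$S\cap Q\in\{\emptyset,C\}$. Indeed, a vertex of $Q\setminus C$ is a common child
of $a$ and $b$, while in $M(C)$ both are joined to all of $C$ and not to each
other.

So $\G_C\notin[\G_0]$, and each test distinguishes $\G_0$ from at most one $\G_C$.
On $\G_0$ the procedure must therefore make at least
$A=\sum_{j=2}^k\binom{N-2}{j}$ tests. Intersecting subsets of the slice with $Q$
gives $B_k\le4(A+N-1)$, and the bound follows.

\paragraph{Part (b).}
The profiles can be computed from $\G$ in polynomial time. This is because a family
containing a vertex of $P$ belongs to a vertex no earlier than $t-\tau$, so only
ancestors in the slices $t-\tau,\dots,t$ matter. A realization can be checked in
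polynomial time. So the problem is in NP by Theorem~\ref{thm:product}.

For hardness we use the classical connection between colorings and clique covers
\cite{KSW}. Deciding 3-colorability is NP-complete for graphs $J$ of maximum degree
at most four \cite{GJS}. We may assume that $J$ has no component $K_5$. By Brooks'
theorem it then has a proper 4-coloring $\chi$, which can be found in polynomial
time \cite{Lovasz}.

Let $1,\dots,q$ be the vertices of $J$, and put $s_i=i+2qi^2$ and $\rho=s_q$. The
differences $s_i-s_j$ with $i>j$ are distinct, since the residue modulo $2q$ gives
$i-j$ and the quotient then gives $i+j$. Number the non-edges of $J$ by
$e=1,\dots,m$. For the non-edge $e=\{i,j\}$ put $\delta_e=|s_i-s_j|<\rho$. Define
\[
\Lambda=\{2\rho e,\ 2\rho e+\delta_e: 1\le e\le m\},\qquad
\ell_i=2\rho(m+1)+s_i,\qquad \tau=\ell_q .
\]
These numbers are polynomial in $q$. Take seven series $D,Y,Q^1,\dots,Q^4,A$ with
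the links
\begin{gather*}
D_{t-\lambda}\to Y_t\ \ (\lambda\in\Lambda),\qquad Y_{t-1}\to Y_t,\qquad
D_{t-\ell_i}\to Q^{\chi(i)}_t\ \ (1\le i\le q),\\
Y_{t-1}\to Q^r_t,\qquad Q^r_t\to A_t,\qquad Q^r_t\to Q^{r'}_t
\qquad(1\le r,r'\le4,\ r\ne r').
\end{gather*}
Write $d_i=D_{t-\ell_i}$ and $Q=\{Q^1_t,\dots,Q^4_t\}$. The loop $Q$ is a root and
$A_t$ is passive. They form a block $K$ with $P=\{Y_{t-1},d_1,\dots,d_q\}$.

We have $d_id_j\in F$ exactly when $d_i,d_j$ have a common child $Y_s$ with $s<t$.
This requires $|s_i-s_j|$ to be a difference of two elements of $\Lambda$. Elements
with different $e$ differ by more than $\rho$, so $\{i,j\}$ must be a non-edge.
Conversely, for the non-edge $e=\{i,j\}$ with $i>j$, the time $s=t-\ell_j+2\rho e$
gives a common child. Two vertices $d_i,d_j$ with a common child in $Q$ have the
same color, so they too come from a non-edge. Thus both $F$ and $H$ induce the
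complement of $J$ on $d_1,\dots,d_q$. The $H$-neighbors of $A_t$ are the four
vertices of $Q$.

Suppose that $A_t$ is an ancestor of $Q^1_t$ in a member of $[\G]$. Then $A_t$ has a
child in $Q$. By (C1), neither the family of this child nor that of $A_t$ contains
any $d_i$. So each $d_i$ has a child among the other three vertices of $Q$. If
$\{i,j\}$ is an edge of $J$, then $d_i,d_j$ have no common child in $Q$, again by
(C1). Choosing one child for each $d_i$ gives a proper 3-coloring of $J$.

Conversely, let $\chi'$ be a proper coloring with colors $1,2,3$. Redirect the link
from each $d_i$ into $Q$ to $Q^{\chi'(i)}_t$, and replace $Y_{t-1}\to Q^4_t$ by
$A_t\to Q^4_t$. The families in $K$ cover the same pairs as before, except for
pairs $d_id_j$ that lie in $F$. So (C1) holds. The block is now a single loop, so
(C2) and (C3) hold as well. By Theorem~\ref{thm:product} the new graph lies in
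$[\G]$, and in it $A_t$ is an ancestor of $Q^1_t$. \qed

\end{document}
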